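# The number of relevant components that a regression sample can reveal.

Claude

*Autonomous unpublished manuscript*

**Abstract**

The population model behind partial least squares regression says that the regression vector lies in the span of $k$ eigenvectors of the $x$-covariance matrix. We determine for which $k$ this restriction can be noticed in $n$ observations of $p$ multinormal variables, when the orientation of the eigenvectors is unknown. Every regression with bounded condition number, whatever $p$, is indistinguishable in total variation from one with $O(\sqrt{n\log n})$ relevant components. The reduced model has exactly the same regression vector, residual variance and eigenvalues. For evenly spread eigenvalues the number needed is of order $\min\{p,\log n/\log(1+p/n)\}$, hence only $\log n$ when $p$ is proportional to $n$. Both orders are sharp: below them we construct a consistent test against the entire reduced model. Above them, any rotation invariant predictor has asymptotically the same error distribution in the full model as in a reduced one, and minimax risks under bounded loss agree. The reduction also holds for several responses and for logistic regression.

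KEYWORDS AND PHRASES: envelope dimension; invariant space; model reduction; moment matching; partial least squares regression; prediction; random $x$; total variation.

## 1 Introduction.

Consider $n$ independent observations from

$$y=\beta'x+e,\qquad x\sim \mathrm N(0,\Sigma),\quad e\sim\mathrm N(0,\sigma^2),\tag{1}$$

where $x$ has dimension $p$ and is independent of $e$. The model has at most *$k$ relevant components* if $\beta$ lies in the span of $k$ eigenvectors of $\Sigma$. This is the population model of partial least squares (PLS) regression (Helland, 1990; Næs and Helland, 1993), and also the predictor envelope model (Cook, Helland and Su, 2013). Much of the theory of PLS prediction assumes it, for instance Helland and Almøy (1994) and Cook and Forzani (2019). Yet for $k<p$ it is false for almost all parameter values.

Helland (2000) proposed to work with two models at once, a correct one and a reduced one whose size depends on the amount of data. He asked how a regression model should be reduced for a given sample size, and noted that little was known about PLS prediction when the restriction fails. His argument for the reduction rests on stepwise comparisons of mean square errors. Helland (2025) gives sufficient conditions for it to beat other reductions of the same dimension. Neither paper says how many components the reduced model needs in order to stand in for the correct one.

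We answer this under a demanding criterion: every rotation invariant statistic should have nearly the same distribution in the two models. For evenly spread eigenvalues the answer is, up to constant factors and rounding,

$$K(n,p)=\min\Big\{p,\ \frac{\log n}{\log(1+p/n)}\Big\}.\tag{2}$$

This number grows with $p$ until $p$ is about $\sqrt{n\log n}$. It then *decreases* like $(n/p)\log n$, and is of order $\log n$ when $p$ and $n$ are comparable. The peak order $\sqrt{n\log n}$ suffices for all spectra of bounded condition number. No assumption on $\beta$ is needed for the reduction.

The closest earlier work known to us is Kong and Valiant (2018). They estimate the moments $\beta'\Sigma^j\beta$ without bias, and give upper and lower bounds for estimating $\sigma^2$ when $n$ is a power of $p$ smaller than one. Our test builds on the same moments. Our main concern, however, is $n$ comparable with $p$ or much larger, and we must approximate every parameter value. Lu, Goodhill and Hu (2026) show that for $p$ proportional to $n$ a sample Krylov space of dimension $O(\log n)$ approaches the risk of the best analytic spectral filter. That result compares risks within a class of estimators, while ours compares the distributions of the data. Consistent selection of $k$ is known for fixed $p$ (Zhang and Mai, 2018). We know of no earlier determination of the range in which $k$ can be tested.

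Section 2 defines the comparison of models, and Section 3 collects two inequalities. The central argument is in Section 4. The reduction theorem and its consequences for prediction follow in Section 5. Section 6 proves that (2) cannot be improved, and Section 7 discusses the scope of the results.

## 2 Comparison of models when the orientation is unknown.

The rows of the $n\times p$ matrix $X$ are independent $\mathrm N(0,\Sigma)$, with $\Sigma$ positive definite. Until Section 6 the response may be any variable whose conditional distribution, given $x$, depends only on $B'x$, where $B$ is $p\times q$. This includes (1), multivariate regression and logistic regression. The parameter $\theta$ consists of $\Sigma$, $B$ and this conditional distribution. We write $\theta\in\mathcal R_k$ if $\mathrm{span}(B)$ lies in the span of at most $k$ eigenvectors of $\Sigma$.

Let $\bar P_\theta$ be the law of $(XO,y)$, where $y$ holds the $n$ responses and $O$ is independently and uniformly distributed on the orthogonal matrices with $OB=B$. Thus $B$ is kept fixed, while the orientation of $\Sigma$ around it is unknown. Put

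$$\mathrm{dist}_n(\theta,\theta^*)=\sup_{\mathcal A}|\bar P_\theta(\mathcal A)-\bar P_{\theta^*}(\mathcal A)|.$$

A statistic is called *invariant* if it is unchanged by $X\mapsto XO$ for every orthogonal $O$. Its laws under $\theta$ and $\theta^*$, with no averaging, differ by at most $\mathrm{dist}_n(\theta,\theta^*)$ in total variation.

For matrices, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Frobenius norm.

## 3 Polynomials in a covariance matrix.

A homogeneous polynomial of degree $d$ in a symmetric matrix $H$ can be written $f(H)=\langle\tau,H^{\otimes d}\rangle$, with $\tau$ a symmetric tensor over the space of symmetric matrices. Put $\|f\|^2=d!\,|\tau|^2$. Let $f(\partial)$ be the differential operator obtained by replacing each linear factor $\mathrm{tr}(MH)$, $M$ symmetric, by the derivative in direction $M$.

Equivalently $\|f\|^2=\mathrm E|f(G)|^2$, where $G=(Z+Z')/2$ and $Z$ has independent standard complex normal entries. We need this norm for products such as $u'HM_1H\cdots Hv\cdot\mathrm{tr}(M_2H\cdots H)$. A product with $d$ factors $H$ has $2d$ *slots*, the row and column indices of these factors. A matrix *links* two slots, and a vector fills one.

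Let $\mathcal G_d$ be the group of $2^dd!$ permutations of the slots obtained by permuting and transposing the factors. By Wick's formula, the inner product of two such products is $2^{-d}$ times a sum over $g\in\mathcal G_d$. In the term belonging to $g$, the two sets of slots are identified through $g$. The links then form closed cycles and open paths, and the term is the product of the corresponding traces and bilinear forms.

If $c(\pi,\pi')$ is the number of cycles formed by two pairings of $2d$ points, then

$$\sum_{\pi'}M^{c(\pi,\pi')}=M(M+2)\cdots(M+2d-2).\tag{3}$$

Indeed, both sides are polynomials in $M$ that equal $\mathrm E(\chi^2_M)^d$ at the positive integers.

The next lemma is a form of the Bhattacharyya bounds. The norm comparison in it is classical (Faraut and Korányi, 1990).

**Lemma 1.**

*Consider $n$ independent observations from $\mathrm N(0,\Xi)$.*

*(a) Let $\Phi(\Xi)=\mathrm E_\Xi\varphi$, where $0\le\varphi\le1$. If $f$ is homogeneous of degree $d\le n/2$, then*
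$$|f(\partial)\Phi(\Xi)|\le(n\|\Xi^{-1}\|^2)^{d/2}\|f\|.$$

*(b) A polynomial $\Psi(\Xi)$ of degree at most $n/4$ has a unique unbiased estimator $\hat\Psi$ based on the sample covariance matrix. If $\Psi_d(H)$ is the part of degree $d$ in $\Psi(\Xi+H)$, then*
$$\mathrm{Var}_\Xi\hat\Psi\le\sum_{d\ge1}(4\|\Xi\|^2/n)^d\|\Psi_d\|^2.$$

**Proof.**

First let $\Xi=I$. For small $H$, expand the likelihood ratio of $I+H$ as $\sum_d\ell_d[H^{\otimes d}]$. Here $\ell_d[\tau]$ is linear in $\tau$ and is a polynomial in the sample covariance matrix. The product of the likelihood ratios of $I+H_1$ and $I+H_2$ has expectation

$$\det(I-H_1H_2)^{-n/2}=\sum_d\frac1{d!}\mathrm{tr}(\Omega_dH_1^{\otimes d}H_2^{\otimes d}),\qquad \Omega_d=\sum_{s\in S_d}(n/2)^{\mathrm{cycles}(s)}s,$$

where permutations act on the tensor factors. So different degrees are orthogonal, and $\mathrm E\,\ell_d[\tau]\ell_d[\tilde\tau]=\mathrm{tr}(\Omega_d\tau\tilde\tau)/d!$.

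By Jucys (1974), $\Omega_d=\prod_{i\le d}(n/2+J_i)$, where the sums of transpositions $J_i=\sum_{l<i}(l\ i)$ commute. They are symmetric and have norm less than $d$. Hence the eigenvalues of $\Omega_d$ lie between $(n/2-d)^d$ and $(n/2+d)^d$.

Since $f(\partial)\Phi=d!\,\mathrm E\,\varphi\ell_d[\tau]$, part (a) follows from Schwarz' inequality.

For (b), let $\psi_d$ be the tensor of $\Psi_d$. Choose $\tau_d$ so that $\mathrm{tr}(\Omega_d\tau_d\tau)/d!=\langle\psi_d,\tau\rangle$ for all symmetric $\tau$. Then $\sum_d\ell_d[\tau_d]$ is unbiased near $I$, and therefore everywhere, its expectation being a polynomial. Its variance is

$$\sum_{d\ge1}\langle\psi_d,\tau_d\rangle\le\sum_{d\ge1}d!\,(4/n)^d|\psi_d|^2.$$

For general $\Xi$, substitute $\Xi^{1/2}H\Xi^{1/2}$ for $H$. This map has norm $\|\Xi\|$, and its inverse has norm $\|\Xi^{-1}\|$. The sample covariance matrix is complete, so the estimator is unique and does not depend on the point where it was constructed. $\diamond$

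## 4 Reduction within one band of eigenvalues.

In this section $X$ has $n$ independent rows from $\mathrm N(0,I+T)$ in dimension $N$, and $U$ is a matrix with at most $q$ orthonormal columns. We fix an integer $r$ and assume

$$\|T\|\le\eta\le\tfrac12,\qquad 4\le r\le n/2,\qquad N\ge12qr.\tag{4}$$

Let $0\le\varphi(X)\le1$ be unchanged by all orthogonal $O$ with $OU=U$, and put $\Phi(T)=\mathrm E\varphi$. Let $\Gamma$ be the symmetric gradient matrix of $\Phi$ at $T$. Finally, let

$$\mathcal K_j=\mathrm{span}(U,TU,\dots,T^{j-1}U).$$

These are Krylov spaces of the kind generated by the population PLS algorithm. The next lemma says that $\Phi$ hardly reacts to a coupling between the start of this sequence and its remote part.

**Lemma 2.**

*If $a\in\mathcal K_2$ and $v\perp\mathcal K_{r-1}$, then $|a'\Gamma v|\le h|a||v|$, where*
$$h=2\sqrt n\,\Big(\frac{512\,n\eta^2}{N}\Big)^{(r-3)/2}.$$

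**Proof.**

We use invariance to express each derivative through derivatives of one order higher, gaining a factor $\eta/N$ each time. The identities are akin to the Schwinger–Dyson equations for matrix integrals (Collins, Guionnet and Maurel-Segala, 2009).

Let $|a|=1$, $d=r-3$, and $W_j=\mathcal K_{r-1-j}^\perp$ for $0\le j\le d$. These spaces increase with $j$ and are orthogonal to $a$ and $U$. Moreover $TW_j\subseteq W_{j+1}$ for $j<d$.

A *word of level $j$* is a polynomial with $j+1$ factors $H$, consisting of one chain

$$a'HM_1H\cdots M_sHv\qquad(s\ge0)$$

times any number of loops $\mathrm{tr}(\tilde M_1H\cdots\tilde M_lH)$ of lengths $l\ge1$. All the matrices have norm at most one and satisfy $M=PMP$, where $P$ projects onto $W_j$. Also $v\in W_j$ and $|v|\le1$. If the word $w$ has $n_l$ loops of length $l$, give it the weight $\omega(w)=(\prod_ln_l!)^{1/2}$. Define the finite numbers

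$$h_j=\sup_{w\text{ of level }j}|w(\partial)\Phi(T)|/\omega(w).$$

We must show that $h_0\le h$.

*The size of a word.* In Wick's formula for $\|w\|^2$, a term vanishes unless $g$ fixes the slot of $a$, because $a\perp W_j$. Remove that slot and link the slot of $v$ to an extra point, fixed by $g$. The links now form a pairing $\pi$ of $2j+2$ points. The term of $g$ is at most $N^{c(\pi,g\pi)-1}$ in absolute value, since the cycle through the extra point contributes at most one.

An element fixing $\pi$ must fix the chain pointwise. It can only rotate and reflect loops, and permute loops of equal length. So there are $\prod_l(2l)^{n_l}n_l!\le2^j\omega(w)^2$ such elements. By (3),

$$\|w\|^2\le\omega(w)^2(N+2j)^j.$$

Lemma 1(a) now gives

$$h_d\le(4n)^{(d+1)/2}(2N)^{d/2}.\tag{5}$$

*The recursion.* Let $A$ be antisymmetric with $AU=0$, and put $O=e^{tA}$. For any polynomial $f$, the operator belonging to $f(O'HO)$, applied to $\Phi$ at $OTO'$, gives a value independent of $t$. Differentiating at $t=0$, we see that the operator belonging to

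$$Df(H)[HA-AH]+f(H)\,\mathrm{tr}\{H(AT-TA)\}\tag{6}$$

annihilates $\Phi$ at $T$.

Take a word $w$ of level $j<d$ and an orthonormal basis $e_1,\dots,e_m$ of $W_j$. Write the chain as $\alpha'v$. In (6), let $f$ be $w$ with $v$ replaced by $e_i$, let $A=A_i=e_iv'-ve_i'$, and sum over $i$.

The second term of (6) replaces the chain by

$$2\alpha'PHTv-2\alpha'PTHv.$$

These are two words of level $j+1$ and weight $\omega(w)$, each with coefficient at most $2\eta$ in absolute value.

The first term of (6) inserts $\pm A_i$ at each of the $2j+2$ slots. There are four cases.

1. At the slot of $a$ we get zero.
2. At the slot of $v$ we get $-(m-1)w$, since $\sum_iA_ie_i=-(m-1)v$.
3. At another slot of the chain, write the chain as $\alpha_1'Rv$, cut at that slot. Then
$$\sum_i\alpha_1'A_iRe_i=\alpha_1'PR'v-(\alpha_1'v)\,\mathrm{tr}(PR).$$
4. At a slot of a loop $\mathrm{tr}R$, cut at that slot, we get
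$$\sum_i(\alpha'e_i)\,\mathrm{tr}(A_iR)=\alpha'PR'v-\alpha'PRv.$$

Cases 3 and 4 give altogether $4j$ words of level $j$, with coefficients $\pm1$. The weight can increase only in case 3, when a new loop of some length $l$ is formed. It is then multiplied by $\sqrt{n_l+1}\le1+n_l/2$, and each length arises from at most two slots. The weights of these words therefore sum to at most $(4j+\sum_ln_l)\,\omega(w)\le5j\,\omega(w)$. Thus

$$(m-1)h_j\le5jh_j+4\eta h_{j+1}.$$

Since $m\ge N-qr$, (4) gives $m-1-5j\ge N/2$. Hence $h_j\le(8\eta/N)h_{j+1}$. Iterating and using (5), we get $h_0\le h$. $\diamond$

**Lemma 3.**

*There is a matrix $T^*$, orthogonally similar to $T$ and not depending on $\varphi$, such that*

*(i) $\mathrm{span}(U)$ lies in the span of at most $rq(q+1)/2$ eigenvectors of $T^*$;*

*(ii) $U'T^{*j}U=U'T^jU$ for $0\le j<r$;*

*(iii) $|\Phi(T^*)-\Phi(T)|\le\pi qh$.*

**Proof.**

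Take $T=\mathrm{diag}(t_i)$, and let $u_i'$ be the rows of $U$. We use Carathéodory's theorem for cones, as in Tchakaloff's quadrature theorem. It gives weights $w_i\ge0$, at most $rq(q+1)/2$ of them nonzero, with

$$\sum_i(w_i-1)t_i^ju_iu_i'=0\qquad(0\le j<r).$$

For $0\le s\le1$ put $U_s=\mathrm{diag}(\sqrt{1-s+sw_i})\,U$. For $j<r$ the matrix $U_s'T^jU_s$ is constant, and $\dot U_s'T^jU_s=0$. Also

$$|\dot U_s|^2=\frac14\sum_i\frac{(w_i-1)^2|u_i|^2}{1-s+sw_i}\le\frac14\sum_i\Big(\frac{w_i}s+\frac1{1-s}\Big)|u_i|^2\le\frac q{4s(1-s)}.$$

Solve $\dot O_s=(\dot U_sU_s'-U_s\dot U_s')O_s$ with $O_0=I$. The solution is orthogonal and satisfies $O_sU=U_s$. It extends to $s=1$, since $|\dot U_s|$ is integrable. Put $T_s=O_s'TO_s$ and $T^*=T_1$. Then (ii) holds. So does (i), because $U_1$ has at most $rq(q+1)/2$ nonzero rows.

Put $V=O_s'\dot U_s$. With $\Gamma$ evaluated at $T_s$,

$$\frac d{ds}\Phi(T_s)=2\,\mathrm{tr}(U'\Gamma T_sV)-2\,\mathrm{tr}(V'\Gamma T_sU).$$

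Now use the Krylov spaces of $T_s$. The columns of $U$ and $T_sU$ lie in $\mathcal K_2$, while those of $V$ and $T_sV$ are orthogonal to $\mathcal K_{r-1}$. By Lemma 2 the derivative is at most $4\eta h\sqrt q\,|V|\le qh/\sqrt{s(1-s)}$ in absolute value. Integration gives (iii). $\diamond$

## 5 The reduced model and its consequences for prediction.

Divide the eigenvalues of $\Sigma$, counted with multiplicity, into bands. Let band $b$ contain $N_b$ eigenvalues and have relative half-width

$$\eta_b=\frac{\lambda_{\max,b}-\lambda_{\min,b}}{\lambda_{\max,b}+\lambda_{\min,b}}.$$

Fix an integer $r$ with $4\le r\le n/2$. We call the band *crowded* if it satisfies

**Condition C:** $\quad\eta_b\le\frac12\quad$ and $\quad N_b\ge\max(12qr,\ 2048\,n\eta_b^2)$.

The essential requirement is that the band be narrower than $\sqrt{N_b/n}$. This is the relative spread that sampling alone produces among $N_b$ equal eigenvalues.

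**Theorem 1.**

*For every $\theta$ and every division into bands there is a parameter $\theta^*$, differing from $\theta$ only in its covariance matrix $\Sigma^*$, with the following properties.*

*(a) $\Sigma^*$ has the same eigenvalues as $\Sigma$, and $B'\Sigma^{*j}B=B'\Sigma^jB$ for $0\le j<r$.*

*(b) $\theta^*\in\mathcal R_k$, where*
$$k=\sum_{b\text{ crowded}}\frac{rq(q+1)}2+\sum_{b\text{ not crowded}}N_b.$$

*(c) We have*
$$\mathrm{dist}_n(\theta,\theta^*)\le7q\sqrt n\sum_{b\text{ crowded}}\Big(\frac{512\,n\eta_b^2}{N_b}\Big)^{(r-3)/2},$$
*and each term of this sum is at most $2^{3-r}$.*

**Proof.**

In the eigenbasis, $X$ splits into independent blocks $X_b$. A crowded block has covariance matrix $\bar\lambda_b(I+T_b)$ with $\|T_b\|=\eta_b$, where $\bar\lambda_b$ is the midpoint of the band. Let $U_b$ be an orthonormal basis for the columns of the corresponding block of $B$. Replace $T_b$ by the matrix $T_b^*$ of Lemma 3. Leave a block unchanged if it is not crowded, or if its block of $B$ vanishes. This gives (a) and (b).

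Average the law of each $X_b$ over the orthogonal matrices fixing $U_b$. The total variation distance between two such averages is the supremum of $|\Phi(T_b^*)-\Phi(T_b)|$ over the functions $\varphi$ of Section 4. The blocks remain independent. Hence the distance between the two averaged laws of $X$ is at most the sum of the bounds in Lemma 3(iii), and so at most the bound in (c).

The block rotations fix $B$. To obtain $\bar P_\theta$ and $\bar P_{\theta^*}$, we average further over all orthogonal matrices fixing $B$, and then generate the responses from $XB$. These operations are the same under both parameters, so they cannot increase the distance. $\diamond$

Fix $L\ge2$. We call $\Sigma$ *regular* if its eigenvalues lie in $[1/L,L]$ and all gaps between consecutive eigenvalues lie in $[1/(Lp),L/p]$. From now on $C$ and $c$ denote positive constants depending only on $q$ and $L$, and $n$ is larger than such a constant.

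**Theorem 2.**

*In Theorem 1 we can obtain $\mathrm{dist}_n(\theta,\theta^*)\le1/n$ and $\theta^*\in\mathcal R_k$, where*

*(a) $k\le C(1+\log\kappa)\sqrt{n\log n}$, for every $p$ and every $\Sigma$ with condition number $\kappa\le e^n$;*

*(b) $k\le C\{1+K(n,p)\}$, for every $p$ and every regular $\Sigma$.*

**Proof.**

With $r=\lceil4\log_2n\rceil$, the distance is at most $1/n$ whenever there are at most $n^2$ bands.

(a) Use bands of width $\frac17\sqrt{r/n}$ on the logarithmic scale. There are at most $1+7\sqrt{n/r}\,\log\kappa$ of them, and $2048\,n\eta_b^2<12r$. Each band is therefore crowded or has fewer than $12qr$ eigenvalues. In either case it contributes at most $Cr$ to $k$.

(b) First let $p\le n$, so that $K(n,p)$ is of order $\min(p,n\log n/p)$. Put $N_0=\lfloor p^2/(2048L^4n)\rfloor$. If $N_0<12qr$, then $p\le CK(n,p)$, and we take $\theta^*=\theta$. Otherwise use bands of between $N_0$ and $2N_0$ consecutive eigenvalues. Then $\eta_b\le L^2N_0/p$, so every band is crowded, and

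$$k\le\min(p,\,Crp/N_0)\le CK(n,p).$$

For $p>n$, use a sufficiently large constant number of bands of nearly equal size. Then $\eta_b\le\frac12$ and $512\,n\eta_b^2/N_b\le n/(4p)$. With $r=4+\lceil4\log n/\log(1+p/n)\rceil$, all bands are crowded and each term in Theorem 1(c) is at most $n^{-2}$. $\diamond$

Now use $n-1$ observations for calibration and predict the response of the last one. A predictor is invariant if it is unchanged when all $n$ vectors $x$ are rotated together. PLS, principal component, ridge and continuum regression are all invariant, also when tuned by cross-validation, provided the variables are not separately rescaled.

**Corollary 1.**

*Let $\Theta$ be a set of parameters closed under rotations of $x$ and under the reduction $\theta\mapsto\theta^*$. Suppose that $\theta^*\in\mathcal R_k$ and $\mathrm{dist}_n(\theta,\theta^*)\le\delta$ throughout $\Theta$.*

*(a) For every invariant predictor, the joint laws of response and prediction under $\theta$ and $\theta^*$ differ by at most $\delta$ in total variation.*

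*(b) For any prediction loss with values in $[0,1]$, the minimax risks over $\Theta$ and over $\Theta\cap\mathcal R_k$ differ by at most $\delta$. Here all predictors are allowed, including randomized and non-invariant ones.*

*(c) An invariant test of $\mathcal R_k$ with level $\alpha$ has power at most $\alpha+\delta$ throughout $\Theta$.*

**Proof.**

Parts (a) and (c) follow from Section 2. For (b), take any predictor and apply it after a uniformly random rotation of $x$. This does not increase its maximal risk over $\Theta\cap\mathcal R_k$. The risks of the new predictor at $\theta$ and at $\theta^*$ differ by at most $\delta$. $\diamond$

*Remarks.*

1. In model (1), $\Theta$ may be defined by arbitrary conditions on the eigenvalues, on $|\beta|$, on $\sigma^2$ and on the squared multiple correlation, since the reduction preserves all of these.

2. The residual variance after $j$ population PLS steps depends only on $\sigma^2$ and on $\beta'\Sigma^i\beta$ for $i\le2j+1$. The two models therefore have exactly the same residual variances for $j\le r/2-1$.

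## 6 No further reduction is possible.

We return to model (1), with $\sigma^2>0$. Call $\theta^\circ$ *dense* if $\sigma^2\le L$, $|\beta|^2\ge1/L$, and every squared coordinate of $\beta$ in the eigenbasis is at most $L/p$. "With high probability" means with probability tending to one as $n\to\infty$, uniformly in $p$ and in the parameters concerned.

**Theorem 3.**

*There is a constant $c>0$ with the following property. For every regular and dense $\theta^\circ$ and every $1\le k\le cK(n,p)$, there is an invariant test that rejects with high probability under $\theta^\circ$, and accepts with high probability under every model (1) in $\mathcal R_k$.*

The null hypothesis places no bounds on eigenvalues, regression vector or residual variance. So Theorem 2(b) is sharp, even if the reduced model is allowed to change all of them. Taking $p=\lfloor\sqrt{n\log n}\rfloor$ shows that Theorem 2(a) is sharp for bounded condition numbers.

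Let $\Xi$ be the covariance matrix of $(y,x)$, and let $\sigma_{xy}=\Sigma\beta$. Let $\nu$ be the measure which gives each eigenvalue $\lambda_i$ the squared coordinate of $\sigma_{xy}$ along its eigenvector. Then

$$\int g\,d\nu=\sigma_{xy}'g(\Sigma)\sigma_{xy},$$

and under $\mathcal R_k$ the measure $\nu$ has at most $k$ atoms. For polynomial $g$, Lemma 1(b) estimates this integral, and the estimator is invariant by uniqueness. We first bound the norms that enter its variance.

**Lemma 4.**

*Let $\Psi(\Xi)=\int g\,d\nu$, and take a contour around the eigenvalues of $\Sigma$. Let $F$ and $\rho$ be the maxima on the contour of $\sum_i|z-\lambda_i|^{-2}$ and of $\max_i|z-\lambda_i|^{-1}$. Then for $d\ge1$*
$$\|\Psi_d\|^2\le(F+2d\rho^2)^{d-1}\oint\!\!\oint|g(z)g(\tilde z)|\,\chi(z,\tilde z)^2\,|dz||d\tilde z|,$$
*where $\chi(z,\tilde z)=1+\int|z-\lambda|^{-1}|\tilde z-\lambda|^{-1}d\nu(\lambda)$.*

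**Proof.**

Work in the eigenbasis, and let $e_0$ be the coordinate vector of $y$. Let $R_z$ be $(z-\Sigma)^{-1}$, bordered by zeros in that coordinate, and put $u_z=e_0+R_z\Xi e_0$. Cauchy's formula and the resolvent series give

$$\Psi_d(H)=\frac1{2\pi i}\oint g(z)\,u_z'H(R_zH)^{d-1}u_z\,dz.$$

(For $d=1$ the term $e_0'He_0$ integrates to zero.)

Apply Wick's formula to the chains at $z$ and $\tilde z$. Each term contains two open paths. A path with $l$ links contributes at most $\chi\rho^l$. For a path joining $u_z$ to itself, this uses $|u_{z,i}R_{\tilde z,ii}|=|u_{\tilde z,i}R_{z,ii}|$. A closed cycle with $l$ links contributes at most $F\rho^{l-2}$. With $M=F/\rho^2\ge1$, the term is thus at most $\chi^2\rho^{2d-2}M^{\#\text{cycles}}$.

Link the two end slots of the chain. This gives a pairing $\pi$ fixed by $2d$ elements of $\mathcal G_d$. If the term maps $\pi$ to $\pi'$, it has at most $c(\pi,\pi')-1$ closed cycles. By (3), the inner product of the two chains is at most

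$$2^{-d}\,2d\,\chi^2\rho^{2d-2}(M+2d)^{d-1}\le\chi^2(F+2d\rho^2)^{d-1}$$

in absolute value. Integrate over $z$ and $\tilde z$. $\diamond$

**Proof of Theorem 3.**

The test rejects when all of the checks below are passed. Each is passed with high probability under $\theta^\circ$. We show that every null parameter fails at least one of them with high probability. The assumptions on $\theta^\circ$ give

$$\nu^\circ(\mathbb R)\ge c,\qquad \nu^\circ(I)\le C(|I|+1/p)\quad\text{for all intervals }I.\tag{7}$$

Put $\gamma=C\max(1,p/n)$, with $C$ large. The first check is that the sample covariance matrix of $(y,x)$ has norm at most $\gamma/4$. It fails with high probability if $\|\Xi\|>\gamma/2$, as the sample variance along the top eigenvector shows. So we may assume $\|\Xi\|\le\gamma/2$.

*The case $p>n$.* Let $\mu_j=\int\lambda^jd\nu$. Apply Lemmas 1(b) and 4 to $\Xi/\gamma$, with the unit circle as contour. There $F\le4p$, $\rho\le2$ and $\chi\le2$. For $j\le2k$, and $c$ small, this gives

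$$\mathrm{Var}\,\hat\mu_j\le(Cp/n)^{3j+5}/n\le n^{-1/2}.$$

So all these estimates have errors below $n^{-1/8}$ with high probability. The check is that $|\hat\mu_j-\mu_j^\circ|\le n^{-1/8}$ for all $j\le2k$.

Under $\mathcal R_k$ there is a monic polynomial $f$ of degree $k$, with roots in $[0,\gamma]$, such that $\int f^2d\nu=0$. By (7), the points within $1/p$ of a root have $\nu^\circ$-mass at most $Ck/p$. On the remaining set, the integral of $\log|\lambda-a|$ against $\nu^\circ$ is at least $-C$ for each root $a$. Jensen's inequality gives $\int f^2d\nu^\circ\ge e^{-Ck}$.

The coefficients of $f^2$ have absolute sum at most $(1+\gamma)^{2k}$. Hence some $|\mu_j-\mu_j^\circ|$ is at least $(Cp/n)^{-2k}>2n^{-1/8}$, and the check fails with high probability.

*The case $p\le n$.* Rescale the data by a constant so that $\|\Xi\|\le\frac12$. For a small constant $\varepsilon$, put

$$D=\lfloor\varepsilon\min(p,\,n\log n/p)\rfloor,\qquad\eta_0=\frac{\log n}{1000D}.$$

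The constant $c$ of the theorem is chosen after $\varepsilon$, so $D\ge1$. We have $D\le\sqrt{n\log n}$ and

$$\frac p{n\eta_0}\le1000\varepsilon,\qquad\frac{\log n}{n\eta_0^2}\le(1000\varepsilon)^2,\qquad p\eta_0\ge1.\tag{8}$$

The Appendix gives checks on the sample eigenvalues that exclude all null parameters except those for which

$$\text{every interval of length }\eta\ge\eta_0\text{ contains at most }Cp\eta\text{ eigenvalues of }\Sigma.\tag{9}$$

Here $C$ does not depend on $\varepsilon$. Property (9) also holds at $\theta^\circ$, and we assume it from now on.

*Step 1. Chebyshev moments.* Write $\lambda=\cos\psi$, and regard $\nu$ as a measure in $\psi\in[\pi/3,\pi/2]$. Now let $\mu_j=\int\cos(j\psi)\,d\nu$, the integral of the $j$th Chebyshev polynomial. For $1\le J\le D$ put

$$Q_J=\sum_{j=0}^J\mu_j^2,\qquad\Delta_J=\sum_{j=0}^J(\mu_j-\mu_j^\circ)^2.$$

The $\mu_j$ are the Fourier coefficients of $\nu$ symmetrized on the circle. The Fejér kernel of degree $J$ is nonnegative and equals $J+1$ at zero. It is at least $cJ$ for $|t|\le1/J$, and at most $C\min\{J,1/(Jt^2)\}$ for $|t|\le\pi$.

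Integrate this kernel once or twice against the symmetrized measure, and use (7). For a partition into intervals $I$ of length $1/J$, we obtain

$$J\max_I\nu(I)\le C(1+\sqrt{J\Delta_J}),\qquad J\sum_I\nu(I)^2\le CQ_J.\tag{10}$$

Integrating the kernel of degree $2J$ twice gives $Q_J^\circ\le C_1$, with $C_1$ independent of $\varepsilon$. Under $\mathcal R_k$ the symmetrized measure has at most $2k$ atoms. Keeping only the diagonal terms of the double integral then gives

$$Q_D\ge D\mu_0^2/(4k).\tag{11}$$

*Step 2. Their estimation.* Let $V_J$ be the covariance matrix of $(\hat\mu_0,\dots,\hat\mu_J)$, based on $\lfloor n/2\rfloor$ observations. Put

$$s_J(t)=\int\frac{d\nu(\psi)}{|t-\psi|+1/J},\qquad0\le t\le\pi.$$

For the term of degree $d$, use Lemma 4 with the ellipse $z=\cos(t+i\eta)$, $|t|\le\pi$, where

$$\eta=\max\{d,\ (\log n)/1000\}/J\ \ge\ \eta_0.$$

The product formula for a difference of cosines gives $|z-\cos\psi|\ge c(\,||t|-\psi|+\eta)$. By (9), and since $d/\eta\le J\le p$, we get $F+2d\rho^2\le Cp/\eta_0$.

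With $\tilde z=\cos(\tilde t+i\eta)$, Schwarz' inequality gives

$$(\chi-1)^2\le\int\frac{d\nu}{|z-\lambda|}\int\frac{d\nu}{|z-\lambda||\tilde z-\lambda|^2}.$$

Hence $\int\chi^2\,d\tilde t\le C\{1+Js_J(|t|)^2\}$. We also have $|dz|\le e^\eta dt$ and $2|g(z)g(\tilde z)|\le|g(z)|^2+|g(\tilde z)|^2$. For real $g$ it follows that

$$\|\Psi_d\|^2\le C(Cp/\eta_0)^{d-1}e^{2\eta}\int_0^\pi|g(z)|^2\{1+Js_J(t)^2\}\,dt.$$

On the ellipse, the Chebyshev polynomials of degree at most $J$ are bounded by $e^{J\eta}$ and are orthogonal in $t\in[-\pi,\pi]$. Moreover $e^{2(J+1)\eta}\le e^{4d}n^{0.004}$. By (8), the sum in Lemma 1(b) converges geometrically when $\varepsilon$ is small. Therefore

$$\|V_J\|\le Cn^{-0.996}(1+J\max s_J^2),\qquad\mathrm{tr}V_J\le Cn^{-0.996}J\Big(1+J\int s_J^2\Big).$$

Summing over the intervals $I$, and using Young's convolution inequality, we find

$$\max s_J\le CJ\log n\,\max_I\nu(I),\qquad\int s_J^2\le CJ\log^2n\sum_I\nu(I)^2.$$

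Together with (10), this gives for large $n$

$$\mathrm{tr}V_J\le n^{-0.995}J^2(1+Q_J).\tag{12}$$

*Step 3. Excluding heavy atoms.* Let $J=\min(D,\lfloor n^{1/3}\rfloor)$. The next check is

$$\sum_{j=0}^J(\hat\mu_j-\mu_j^\circ)^2\le n^{-0.3}.$$

Since $Q_J\le2C_1+2\Delta_J$, (12) gives $\mathrm{tr}V_J\le n^{-0.32}(1+\Delta_J)$. By Markov's inequality, the check is passed with high probability under $\theta^\circ$, and fails with high probability if $\Delta_J>4n^{-0.3}$.

We may thus assume $\Delta_J\le4n^{-0.3}$. Then $\mu_0\ge\mu_0^\circ/2$. By (10), an interval of length $1/D\le1/J$ has mass at most $Cn^{1/60}/J$. Since $D/J\le Cn^{1/6}\sqrt{\log n}$, we get $\max s_D\le n^{0.19}$. Consequently

$$\|V_D\|\le n^{-0.11},\qquad\mathrm{tr}V_D\le n^{0.01}(1+Q_D).$$

*Step 4. Counting atoms.* Estimate $\mu=(\mu_0,\dots,\mu_D)'$ from each of two disjoint sets of $\lfloor n/2\rfloor$ observations. Let $\hat Q$ be the inner product of the two estimates. Then $\mathrm E\hat Q=Q_D$, and

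$$\mathrm{Var}\,\hat Q=\mathrm{tr}(V_D^2)+2\mu'V_D\mu\le3n^{-0.1}(1+Q_D).$$

The last check is $\hat Q\le2C_1$. It is passed with high probability under $\theta^\circ$. For the remaining null parameters, (11) gives $Q_D\ge4C_1$ when $c$ is small enough. By Chebyshev's inequality the check then fails with high probability. $\diamond$

## 7 Discussion.

For regular spectra, the model with $k$ relevant components plays two different roles. Well below $K(n,p)$ it is an assumption about the population that the data can refute. Well above $K(n,p)$ it can be adopted for any population. But it then brings no appreciable gain in minimax risk, and its good fit is no evidence of latent structure. When $p$ is proportional to $n$, no invariant method can consistently tell a dense regression from all regressions with $C\log n$ components.

The theorems concern models. They do not say that the ordinary PLS algorithm is the best way to fit the reduced model, nor that $K(n,p)$ is the best number of steps for that algorithm. The numerical constants have not been optimized and are too large for direct use at moderate $n$.

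Theorem 1 holds for every spectrum. We have proved matching lower bounds for regular spectra, and hence for the worst case under a bounded condition number, but not for each individual spectrum. Multinormality of $x$ is used in an essential way through Lemma 1. For the reduction, the conditional distribution of the response is unrestricted.

## Appendix. Checks that establish (9).

If $\eta_0>1$, then (9) is trivial. So let $\eta_0\le1$. Then $p\le1000\varepsilon n$ by (8).

Let $\lambda_*$ be a constant lower bound for the rescaled eigenvalues at $\theta^\circ$. Check that all eigenvalues $l_j$ of $X'X/n$ lie in $[\lambda_*/2,1]$. For small $\varepsilon$ this holds with high probability under $\theta^\circ$. It fails with high probability if $\lambda_{\min}(\Sigma)<\lambda_*/4$. We may therefore assume that all $\lambda_i$ lie in $[\lambda_*/4,\frac12]$.

Write $G=XX'/n=n^{-1}\sum_i\lambda_i\xi_i\xi_i'$, with independent standard normal vectors $\xi_i$. For $z=x+i\eta_0$ with $|x|\le2$, put

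$$m=\frac1n\mathrm{tr}(G-z)^{-1},\qquad\zeta=-\frac1m,\qquad b=1+zm=\frac1n\sum_{j\le p}\frac{l_j}{l_j-z}.$$

Let $G_i$ be $G$ without its $i$th term, and let $m_i=n^{-1}\xi_i'(G_i-z)^{-1}\xi_i$. The formula for a rank one update of an inverse gives

$$b=\frac1n\sum_i\Big(1-\frac1{1+\lambda_im_i}\Big).$$

We use two known bounds. A rank one change of $G$ alters the trace of its resolvent by at most $1/\eta_0$ (Silverstein and Bai, 1995). For a fixed matrix $R$,

$$|\xi'R\xi-\mathrm{tr}R|\le C(\sqrt u\,|R|+u\|R\|)$$

with probability at least $1-4e^{-u}$ (Rudelson and Vershynin, 2013).

Take $u=C\log n$, and a union bound over $i$ and over a grid in $x$ of polynomial size. With high probability, for all $i$ and $x$,

$$|m_i-m|\le C\Big(\sqrt{\frac{\log n\,\mathrm{Im}\,m}{n\eta_0}}+\frac{\log n}{n\eta_0}\Big)\le\tfrac12\,\mathrm{Im}\,m.$$

The last inequality follows from (8) and from $\mathrm{Im}\,m\ge\eta_0/10$, which holds because at least half of the eigenvalues of $G$ are zero. On this event both $\mathrm{Im}\,m_i/\mathrm{Im}\,m$ and $|1+\lambda_im_i|/|1+\lambda_im|$ lie in $[\frac12,\frac32]$. Hence $\mathrm{Im}\,b$ is within a factor 6 of

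$$\frac1n\sum_i\frac{\lambda_i\,\mathrm{Im}\,\zeta}{|\lambda_i-\zeta|^2}.\tag{13}$$

By Schwarz' inequality, $\mathrm{Im}\,\zeta\ge\eta_0\ge1/p$. At $\theta^\circ$, regularity therefore bounds (13) by $Cp/n$. So there is a constant $C_2$, independent of $\varepsilon$, such that the check

$$\mathrm{Im}\,b\le C_2p/n\quad\text{for all }|x|\le2$$

is passed with high probability under $\theta^\circ$.

Conversely, suppose that both checks are passed and that the event above occurs. For small $\varepsilon$, (8) gives

$$\mathrm{Im}\,b\le\eta_0,\qquad|b|^2\le\frac pn\,\frac{\mathrm{Im}\,b}{\eta_0}\le\frac1{16}.$$

Since $\zeta=z/(1-b)$, it follows that $|\zeta-z|<1$ and $\eta_0\le\mathrm{Im}\,\zeta\le6\eta_0$. By continuity, $\mathrm{Re}\,\zeta$ takes every value in $[0,\frac12]$ as $x$ runs through $[-2,2]$. Since (13) is at most $6C_2p/n$, at most $Cp\eta_0$ eigenvalues lie within $\eta_0$ of any such value. This implies (9). A parameter violating (9) thus fails one of the checks with high probability.
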